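# Scale Free Bounds for Nonlinear Mass Chains: A Global Half-Derivative Bound and the Fragility of the $\mathcal L_2$ Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider chains of $N$ bounded masses joined by nonlinear springs and dampers whose slopes lie between two positive constants. In a norm that measures half a derivative at low frequencies, we bound the amplification of disturbances of any size independently of $N$. The usual $\mathcal L_2$ measure behaves very differently. Take linear springs and identical dampers, and allow the masses any fixed positive tolerance. Then the worst case $\mathcal L_2$ gain, from the position and velocity of the driven end to the first intermass displacement, is bounded in $N$ *if and only if the damper is exactly linear*. Every nonlinear damper gives growth of order at least $(N/\log N)^{1/4}$. Unequal compression and rebound slopes give $N^{1/2-o(1)}$, which is the largest exponent possible.

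## I. Introduction

We study a chain of $N$ masses, initially at rest and driven by a movable point $x_0$:

$$
m_i\ddot x_i=f_i-f_{i+1},\qquad f_i=\varphi_i(d_i)+\psi_i(v_i),\qquad i=1,\dots,N. \tag{1}
$$

Here $d_i=x_{i-1}-x_i$, $v_i=\dot d_i$ and $f_{N+1}=0$. Throughout, for some fixed $\rho\ge2$, we assume:

**(A)** $0<m_i\le\rho$, $\varphi_i(0)=\psi_i(0)=0$, and all difference quotients of $\varphi_i$ and $\psi_i$ lie in $[1/\rho,\rho]$.

Our first contribution is the bound

$$
\|d_i\|_*\le C(\rho)\|x_0\|_*,\qquad \|u\|_*^2:=\frac1{2\pi}\int_{\mathbb R}\big(|\omega|+\omega^2\big)|\hat u(\omega)|^2d\omega. \tag{2}
$$

It is *scale free*, meaning that the constant does not depend on $N$. For a linear chain the weight cancels, and (2) is an $\mathcal H_\infty$ bound.

Our second contribution is to show that the weight is essential for nonlinear chains. With linear springs, identical dampers and any positive tolerance on the masses, *every* nonlinear damper makes the worst case $\mathcal L_2$ gain grow polynomially. If the damper has unequal slopes on the two sides of zero, the growth exponent is exactly $1/2$, however small the difference.

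Scale free bounds matter because they let one design serve a platoon or building of any size. Seiler, Pant and Hedrick [4] showed that the gain to the whole vector of spacing errors grows with $N$. Yamamoto and Smith [2] showed that, for identical masses and suitable identical linear links, the gain to each single displacement stays bounded. Pates and Yamamoto gave explicit bounds and a design method [1], and fundamental limitations [3].

All of these arguments treat one frequency at a time. Real dampers are nonlinear and exchange energy between frequencies, so it is natural to ask which guarantees survive. The nonlinear string stability results of [5], [6] supply the vehicles with the leader's reference motion, whereas (1) uses only relative measurements between neighbours.

The proofs are self-contained, but draw on several known ideas. The upper bound uses harmonic extension, as in trace theory [7]. The lower bounds combine the concentration of waves by an oscillating density [8] with the drift that an asymmetric damper produces under vibration [9]. For such a damper, the wave profile equation below is a truncated form of the filtration equation in [10].

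## Notation

$\|\cdot\|$ is the $\mathcal L_2(\mathbb R)$ norm, $\|u\|_{H^1}^2=\|u\|^2+\|\dot u\|^2$, and $j=\sqrt{-1}$. A *disturbance* is an $x_0\in H^1$ that vanishes for $t\le0$. We set

$$
|u|_\alpha^2=\frac1{2\pi}\int|\omega|^{2\alpha}|\hat u|^2d\omega,
$$

so that $\|u\|_*^2=|u|_{1/2}^2+\|\dot u\|^2$. For $0<\alpha<1$, $|u|_\alpha^2$ is a constant multiple of

$$
\iint|u(t)-u(s)|^2|t-s|^{-1-2\alpha}\,dt\,ds. \tag{3}
$$

The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide constants that never depend on $N$, the link index, or the frequencies involved.

## II. Results

### A. The scale free bound

**Theorem 1.** *Under (A) there is a constant $C$, depending only on $\rho$, such that for every $N$ and every disturbance*

$$
\sup_t\sum_i\big(m_i\dot x_i^2+d_i^2\big)+\sum_i\|v_i\|^2\le C\|x_0\|_*^2, \tag{4}
$$

$$
\max_i|d_i|_\alpha\le CN^{1/2-\alpha}\|x_0\|_*,\qquad 0\le\alpha\le\tfrac12. \tag{5}
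$$

*In particular (2) holds.*

*Proof.* We first bound the work done by the movable point, and then pass to individual links.

*Stage 1.* Let $E=\sum(m_i\dot x_i^2+d_i^2)$ and $D(T)=\int_0^T\sum v_i^2$. The energy balance gives

$$
E(T)+D(T)\lesssim\int_0^Tf_1\dot x_0\,dt.
$$

Extend the disturbance along the chain by $\hat X_i=q^i\hat x_0$, where $q=e^{-|\omega|}$. Put $Y_i=X_{i-1}-X_i$ and $P_i=\sum_{l=i}^Nm_l\ddot X_l$. Then

$$
\sum_{i=1}^N\Big(\|Y_i\|^2+\|\dot Y_i\|^2+\|\dot X_i\|^2+\|\ddot X_i\|^2+\|P_i\|^2\Big)\lesssim\|x_0\|_*^2. \tag{6}
$$

Indeed, summing geometric series bounds the multiplier of $|\hat x_0|^2$ by

$$
(1+\omega^2)\frac{1-q}{1+q}+\frac{q^2}{1-q^2}\Big(\omega^2+\omega^4+\frac{\rho^2\omega^4}{(1-q)^2}\Big)\lesssim|\omega|+\omega^2.
$$

Since $\sup u^2\le2\|u\|\|\dot u\|$, (6) also gives $\sup_t\sum(Y_i^2+\dot X_i^2)\lesssim\|x_0\|_*^2$.

Summation by parts in (1) gives $f_1\dot x_0=\sum(m_i\ddot x_i\dot X_i+f_i\dot Y_i)$. Integrate by parts in time and substitute $\dot x_i=\dot x_0-\sum_{l\le i}v_l$:

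$$
\begin{aligned}
\int_0^Tf_1\dot x_0={}&\sum_i\big[m_i\dot x_i\dot X_i+\varphi_i(d_i)Y_i\big](T)-\int_0^T\dot x_0P_1\\
&+\int_0^T\sum_i\Big(v_iP_i-Y_i\tfrac{d}{dt}\varphi_i(d_i)+\psi_i(v_i)\dot Y_i\Big).
\end{aligned}
$$

Both $|\frac d{dt}\varphi_i(d_i)|$ and $|\psi_i(v_i)|$ are at most $\rho|v_i|$. Hence

$$
\Big|\int_0^Tf_1\dot x_0\Big|\lesssim\|x_0\|_*\Big(\sqrt{E(T)}+\sqrt{D(T)}+\|x_0\|_*\Big), \tag{7}
$$

and (4) follows.

*Stage 2.* For fixed $N$, (4) and the identity

$$
\int_0^T\sum f_id_i=\int_0^T\Big(f_1x_0+\sum m_i\dot x_i^2\Big)-\sum m_i\dot x_i(T)x_i(T) \tag{8}
$$

show that every $d_i$ is in $\mathcal L_2$. We may therefore take Fourier transforms.

Write $|\hat f|$ and $|\hat v|$ for Euclidean norms over the links, and let $G^2=\sum|\hat f_i-\hat f_{i+1}|^2$. By (1),

$$
G^2\le\rho\omega^2\sum m_i\omega^2|\hat x_i|^2=\rho\omega^2\Big(\sum\hat f_i\hat d_i^*-\hat f_1\hat x_0^*\Big)\le\rho|\omega||\hat f|\big(|\hat v|+|\omega\hat x_0|\big).
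$$

Because $f_{N+1}=0$, we have $|\hat f_i|^2\le2|\hat f|G$. Thus

$$
|\omega||\hat f_i|^2\lesssim\omega^2|\hat f|^2+|\hat v|^2+|\omega\hat x_0|^2.
$$

By (4) and the bounds on $\frac d{dt}\varphi_i(d_i)$ and $\psi_i(v_i)$, the right side has integral $\lesssim\|x_0\|_*^2$ over $|\omega|\le1$.

Let $u=\varphi_i(d_i)=f_i-\psi_i(v_i)$. Using $\|\dot u\|\le\rho\|v_i\|$ for the range $|\omega|>1$, we obtain $|u|_{1/2}\lesssim\|x_0\|_*$. As $\varphi_i^{-1}$ is Lipschitz, (3) gives (5) for $\alpha=1/2$.

The range $|\omega|\ge1/N$ contributes at most $N|u|_{1/2}^2$ to $\|u\|^2$. For $|\omega|\le1/N$,

$$
|\hat f_i|=\Big|\sum_{l\ge i}m_l\omega^2\hat x_l\Big|\le\rho\big(|\omega\hat x_0|+\sqrt N|\hat v|\big).
$$

This proves (5) for $\alpha=0$. Hölder's inequality gives the intermediate values. ∎

### B. The fragility of the $\mathcal L_2$ gain

Now let $\varphi_i(d)=d$ and $\psi_i=\psi$ for all $i$, and fix a tolerance $0<\kappa\le1/2$. Define

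$$
\Gamma_\alpha(N)=\sup\frac{|d_1|_\alpha}{\|x_0\|_{H^1}},
$$

where the supremum is over nonzero disturbances and masses $m_i\in[1-\kappa,1+\kappa]$. Thus $\Gamma_0$ is the worst case $\mathcal L_2$ gain from $(x_0,\dot x_0)$ to $d_1$. Including $\dot x_0$ only strengthens the lower bounds.

**Theorem 2.** *Let $\psi$ satisfy (A).*

1. *If $\psi$ is linear, then $\sup_N\Gamma_0(N)<\infty$.*
2. *If $\psi$ is not linear, then $\Gamma_0(N)\ge c\,(N/\log N)^{1/4}$ for some $c>0$ and all large $N$.*
3. *Suppose $\psi(v)/v$ has distinct limits as $v\to0^\pm$, or as $v\to\pm\infty$. Then for $0\le\alpha<1/2$,*
$$
\lim_{N\to\infty}\frac{\log\Gamma_\alpha(N)}{\log N}=\frac12-\alpha.
$$

The mechanism is as follows. A small ripple in the masses acts as a lever, turning a vibration of frequency $\nu$ into a wave that is $\nu^{-1/2}$ times larger. The dampers rectify this wave into a static extension. Slowly modulating the vibration then makes the extension drive a much lower resonance. Four lemmas make this precise.

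**Periodic motions.** For the rest of this section signals are periodic, $\langle u\rangle$ is the mean, and $\|u\|=\langle u^2\rangle^{1/2}$. The other norms are defined through Fourier series.

Each smooth periodic $x_0$ produces a unique solution with the same period. To see this, treat $\psi(v_i)-\rho v_i$ as an extra link force in the linear chain with dampers $\rho$. By power balance, the map from such forces to $(v_i)$ has norm at most $1/\rho$. Since $\psi(v)-\rho v$ has Lipschitz constant less than $\rho$, the contraction principle applies.

The difference $w$ between a solution and an approximate solution satisfies

$$
m_i\ddot w_i=F_i-F_{i+1},\qquad F_i=\xi_i+c_i(t)\dot\xi_i+R_i,\qquad \xi_i=w_{i-1}-w_i. \tag{9}
$$

Here $F_{N+1}=0$, $c_i(t)\in[1/\rho,\rho]$ is a difference quotient of $\psi$, and $R_i$ is the residual. Write

$$
\Delta^2=\sum\|\dot\xi_i\|^2,\qquad \mathcal R^2=\sum\|R_i\|^2.
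$$

The proof of Theorem 1 applies with means in place of integrals, and then has no boundary terms. In (7), a residual is treated like a damper force. We obtain

$$
|\langle F_1\dot w_0\rangle|\lesssim\|w_0\|_*\big(\Delta+\mathcal R+\|w_0\|_*\big). \tag{10}
$$

For solutions of (1) with period $2\pi/\nu$ and $\nu\le1$, the bound on $|d_1|_{1/2}$ and the relation $\langle d_1\rangle=-\langle\psi(v_1)\rangle$ give

$$
\|d_1\|\lesssim\nu^{-1/2}\|x_0\|_*. \tag{11}
$$

Periodic solutions bound $\Gamma_\alpha$ from below. For period $2\pi/\Omega$, write $\hat u=\langle ue^{-j\Omega t}\rangle$. Then

$$
\Gamma_0\|x_0\|_{H^1}\ge\|d_1\|,\qquad \Gamma_\alpha\|x_0\|_{H^1}\gtrsim\Omega^\alpha|\hat d_1|. \tag{12}
$$

Indeed, start from rest and apply $x_0$ on $[1,T]$, with smooth cutoffs. On that interval the difference from the periodic solution obeys (9) with $w_0=R_i=0$. By the energy balance and the calculation in (8), its $\mathcal L_2$ norm is bounded independently of $T$. Letting $T\to\infty$ gives the first inequality. For the second, also use $\|u(\cdot+\pi/\Omega)-u\|\le2(\pi/\Omega)^\alpha|u|_\alpha$.

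**Lemma 1 (localisation).** *There is $a=a(\rho)\in(0,1/(2\rho)]$ with the following property. Let (9) have period $2\pi/\nu$ with $\nu\le1$, and put*

$$
W_i=e^{a\nu^2i},\qquad B^2=\|w_0\|_*^2+\sum W_i\|R_i\|^2.
$$

*Then $\sum W_i\|\dot\xi_i\|^2\lesssim B^2$ and $\sum|\langle\xi_i\rangle|\lesssim B/\nu$.*

*Proof.* Let $S^2=B^2+\sum W_i\|\dot\xi_i\|^2$ and $U^2=\sum_{i\ge1}W_i\|\dot w_i\|^2$. Since $\langle F_i\rangle=0$, Wirtinger's inequality gives

$$
\|F_i\|\lesssim\nu^{-1}\|\dot\xi_i\|+\|R_i\|,\qquad |\langle\xi_i\rangle|\lesssim\|\dot\xi_i\|+\|R_i\|. \tag{13}
$$

Multiply (9) by $W_i(w_i-\langle w_i\rangle)$, average, and sum by parts. This yields

$$
U^2\lesssim\nu^{-2}S\,(S+a\nu^2U),
$$

so $U\lesssim S/\nu$.

The powers $J_i=\langle F_i\dot w_{i-1}\rangle$ satisfy

$$
J_i-J_{i+1}=\langle F_i\dot\xi_i\rangle\ge\|\dot\xi_i\|^2/\rho-\|R_i\|\|\dot\xi_i\|.
$$

Summing with weights $W_i$ and using (10) gives

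$$
S^2\lesssim BS+a\nu^2(S/\nu)U\lesssim BS+aS^2,
$$

with constants independent of $a\le1$. For small $a$ we get $S\lesssim B$. The second claim follows from (13) and Cauchy–Schwarz. ∎

Let $b$ be smooth with period $2\pi/\nu$. Write $z(t;A)$ for the periodic solution with input $Ab$, and define its *offset*

$$
\mu(A)=\langle z_N(\cdot\,;A)\rangle.
$$

Fix a smooth, even, compactly supported probability density $g_0$, and set $g(t)=\nu^2g_0(\nu^2t)$. Superscripts on $d_i$, $v_i$ and $f_i$ will indicate the motion to which they belong.

**Lemma 2 (modulation).** *Let $\Omega\le\nu^2\le1$ and $\nu/\Omega\in\mathbb N$. Let $A(t)=A_0(\Omega t)$, with $A_0$ smooth and $2\pi$-periodic. Let $x$ be the periodic solution with input $x_0=(g*A)\,b$, and set*

$$
y_i(t)=\int g(t-s)\big[z_i(t;A(s))-\mu(A(s))\big]ds.
$$

*Then $w=x-y$ satisfies (9), and*

$$
w_0=g*\mu(A),\qquad \mathcal R\lesssim\Omega\nu^{-2}\|b\|_*,\qquad \|d_1^y\|\lesssim\nu^{-1/2}\|b\|_*.
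$$

*The constants depend only on $\rho$ and $A_0$.*

*Proof.* Put $Q_i(t,s)=\sum_{l\ge i}m_l[z_l(t;A(s))-\mu(A(s))]$, so that $\partial_t^2Q_i=f_i^z$. With $F_i=f_i-\sum_{l\ge i}m_l\ddot y_l$, equation (9) holds with

$$
R_i=\psi(v_i^y)-\int g\,\psi(v_i^z)\,ds-\int\big(2g'\partial_tQ_i+g''Q_i\big)ds,
$$

where $v_i^y=\int(gv_i^z+g'd_i^z)\,ds$.

Restrict $t$ to an interval $[s_0,s_0+2\pi/\nu]$. Only $|s-s_0|\lesssim\nu^{-2}$ contributes to the integrals, and there $|A(s)-A(s_0)|\lesssim\Omega\nu^{-2}$. Let $\delta$ denote the difference between the values at the parameters $A(s)$ and $A(s_0)$, and put $\beta=\Omega\nu^{-2}\|b\|_*$.

Lemma 1 gives $\sum W_i\|\delta v_i^z\|^2\lesssim\beta^2$. Apply (13) and Wirtinger's inequality. In the norm $(\sum_i\|\cdot\|^2)^{1/2}$, the quantities $\delta d^z$, $\delta\partial_tQ$ and $\delta Q-\langle\delta Q\rangle$ are $O(\beta/\nu)$, $O(\beta/\nu^2)$ and $O(\beta/\nu^3)$ respectively. For the means,

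$$
|\langle\delta Q_i\rangle|\lesssim\sum_{l>i}(l-i)\|\delta v_l^z\|\lesssim\beta\nu^{-3}W_i^{-1/2}.
$$

Hence $\delta Q=O(\beta/\nu^4)$ in the same norm.

Now use $\int g'=\int g''=0$, the bounds $|g^{(k)}|\lesssim\nu^{2+2k}$, and Minkowski's inequality. The first two terms of $R$ are each within $O(\beta)$ of $\psi(v^z(t;A(s_0)))$, and the third is $O(\beta)$. Averaging over the intervals gives $\mathcal R\lesssim\beta$. The bound on $d_1^y$ follows from (11) and Minkowski's inequality. ∎

Undamped motion with frequency $\omega$ and amplitudes $u_i$ is described by

$$
u_i=u_{i-1}+p_i,\qquad p_{i+1}=p_i-m_i\omega^2u_i. \tag{14}
$$

Call $(\omega u_i,p_{i+1})$ the *state* at $i$. Each step multiplies the state by a matrix $I+O(\omega)$ of determinant one.

**Lemma 3 (gratings).** *Fix $K\in\mathbb N$ and let $\omega>0$ be sufficiently small. Any list of at most $1/\omega$ masses in $[1-\kappa,1+\kappa]$ has a continuation in this interval, called a grating, with the following properties. For some $\lambda\asymp\omega$, and at each frequency $\omega,2\omega,\dots,K\omega$:*

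- *the solution with initial state $(0,1)$ has state of size $\asymp e^{-\lambda i}$ at $i$;*
- *the matrix taking the state at $i$ to the state at $l$ has norm $\lesssim e^{\lambda|l-i|}$.*

*The constants depend only on $K$ and $\kappa$.*

*Proof.* The given masses contribute bounded matrices. After them, use blocks of $\lceil2\pi/\omega\rceil$ masses of the form $1+\sigma h(\omega i)$, with $i$ counted from the start of the block. Here $\sigma>0$ is small and $h$ is a trigonometric polynomial with zero mean.

At frequency $k\omega$, (14) is a first order discretisation on $[0,2\pi]$ of

$$
Z'=k\begin{bmatrix}0&1\\-1-\sigma h(\theta)&0\end{bmatrix}Z.
$$

By variation of constants, the matrix of the block is $I+\sigma S_k+O(\sigma^2+\omega)$, where

$$
S_k=\frac k2\int_0^{2\pi}h(\theta)\begin{bmatrix}\sin2k\theta&-\cos2k\theta\\-\cos2k\theta&-\sin2k\theta\end{bmatrix}d\theta.
$$

So $S_1,\dots,S_K$ can be prescribed independently as symmetric matrices with zero trace.

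In block $r$, make the current state of the $k$th solution an eigenvector of $S_k$. Choose the eigenvalue $-3$ if its size exceeds $e^{-2\sigma r}$, and $-1$ otherwise. The required $h$ are uniformly bounded. For small $\sigma$, and then small $\omega$, the masses are admissible and each size remains $\asymp e^{-2\sigma r}$.

In orthonormal frames aligned with this state, the block matrices are bounded and triangular with determinant one. A product of $r$ consecutive ones has diagonal entries of size $\asymp e^{\mp2\sigma r}$. Its remaining entry is $\lesssim\sum_{s\le r}e^{-2\sigma(r-2s)}\lesssim e^{2\sigma r}$. The inverse of the product has the same norm. ∎

We use gratings with $K=1$ and $\omega=\Omega$ in two ways.

- A *closed resonator* is a grating that runs to the end of the chain, with $e^{-\lambda N}\le\Omega^3$. This condition holds if $\Omega\ge C_1\log N/N$, for a suitable $C_1=C_1(\kappa)$.
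- An *open resonator* is a grating stopped when $e^{-\lambda i}$ first falls below $\sqrt\Omega$. It is followed by unit masses up to link $3\Omega^{-2}\le N$. Later masses are arbitrary.

**Lemma 4 (resonance).** *There is $\varepsilon_0=\varepsilon_0(\rho,\kappa)>0$ with the following property. Let the chain have a resonator at $\Omega\le\varepsilon_0$, and let (9) have period $2\pi/\Omega$, with*

$$
\mathcal R+\|\dot w_0\|\le\varepsilon_0\sqrt\Omega\,|\hat w_0|. \tag{15}
$$

*Then $\langle\xi_1\dot w_0\rangle\gtrsim\Omega|\hat w_0|^2$. If the resonator is open and $w_0$ is a constant plus a sinusoid of frequency $\Omega$, then also*

$$
\sum_i\langle|\dot\xi_i|\rangle\gtrsim\Omega^{-1/2}|\hat w_0|.
$$

*Proof.* Let $(u,p)$ satisfy the second equation of (14) at frequency $\Omega$, with $p_{N+1}=0$. Put

$$
\eta_i=u_i-u_{i-1},\qquad e_i=|\eta_i|+|p_i-\eta_i|/\Omega.
$$

Summation by parts in (9) gives

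$$
|p_1\hat w_0+u_0\hat F_1|=\Big|\sum\big(p_i\hat\xi_i-\eta_i\hat F_i\big)\Big|\lesssim\sum e_i\big(\langle|\dot\xi_i|\rangle+\|R_i\|\big). \tag{16}
$$

We obtain such pairs by truncating solutions of (14).

For a closed resonator, take the solution with initial state $(0,1)$, reset $p_{N+1}=0$, and recompute $u_N$. This changes $e_N$ by $O(1)$.

For an open resonator, note that unit masses conserve $U^2+\Omega Up+p^2$, where $(U,p)$ is the state. The state therefore keeps its size, say $s$, along the unit masses. Replace $p_i$ by $\chi_ip_i$, where $\chi_i=\chi(\Omega^2i)$ and $\chi$ falls smoothly from $1$ to $0$ on $[1,2]$. Then $u_i$ becomes

$$
\chi_iu_i+(\chi_i-\chi_{i+1})p_{i+1}/\Omega^2.
$$

So $\eta_i$ becomes $\chi_ip_i+O(\Omega s)$, and $e_i\lesssim s$ on these links.

In both cases the initial state $(0,1)$ gives $\sum e_i^2\lesssim1/\Omega$. By (16),

$$
\sqrt\Omega|\hat w_0|\lesssim\Delta+\mathcal R.
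$$

For small $\varepsilon_0$ it follows that $\Delta\gtrsim\sqrt\Omega|\hat w_0|$ and $\mathcal R+\|\dot w_0\|\lesssim\varepsilon_0\Delta$. Power balance then gives

$$
\langle F_1\dot w_0\rangle\ge\Delta^2/\rho-\mathcal R\Delta\gtrsim\Delta^2.
$$

Since $\|F_1-\xi_1\|\lesssim\Delta$, the first claim follows.

For sinusoidal $w_0$, the last display gives $|\hat F_1|\gtrsim|\hat w_0|$. In an open resonator, the initial state $(1,0)$ gives $u_0=1/\Omega$ and $e_i\lesssim\Omega^{-1/2}$, with $e_i$ nonzero on only $O(\Omega^{-2})$ links. Hence (16) yields

$$
\Omega^{-1/2}|\hat F_1|\lesssim\sum\langle|\dot\xi_i|\rangle+\mathcal R/\Omega.
$$

By (15), the last term can be absorbed. ∎

*Proof of Theorem 2.* Part 1 follows from (2), since a linear time-invariant map satisfying (2) has $\mathcal H_\infty$ norm at most $C(\rho)$. The upper bound in part 3 is (5). We prove part 2 in three stages, and the lower bound of part 3 in a fourth.

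*Stage 1: a profile that is rectified.* Suppose $\psi$ is not linear. Then some trigonometric polynomial $V_*(\theta)$ with zero mean has $\langle\psi(V_*)\rangle\ne0$. Otherwise, by density, $\langle\psi(V)\rangle=0$ for every two-valued $V$ with zero mean. This would force $\psi(v)/v=\psi(v')/v'$ whenever $v>0>v'$, making $\psi$ linear.

We claim that there is $e_*>0$ with the following property. For every $\varepsilon>0$ there are an integer $K$ and a profile $V(r,\theta)$, $r\ge0$, such that

$$
\Big|\int_0^\infty\langle\psi(V)\rangle dr\Big|\ge e_*,\qquad \int_0^\infty e^{r/(2\rho)}\|\mathcal E\|^2dr\le\varepsilon^2, \tag{17}
$$

where

$$
\mathcal E=\psi(V)-\langle\psi(V)\rangle-2\partial_\theta^{-2}\partial_rV.
$$

The profile is $C^{1,1}$ and compactly supported in $r$, and contains only the harmonics $1,\dots,K$ in $\theta$. Means and norms here are over $\theta$.

Let $\Pi_K$ be the projection onto these harmonics, with $K\ge\deg V_*$. Solve the finite dimensional equation

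$$
\partial_rV=\tfrac12\partial_\theta^2\Pi_K\psi(V),\qquad V(0)=V_*.
$$

Then $\partial_r\|V\|^2\le-\|\partial_\theta V\|^2/\rho$. So, uniformly in $K$,

$$
\|V\|^2\lesssim e^{-r/\rho},\qquad \int_0^\infty e^{r/(2\rho)}\|\partial_\theta V\|^2dr\lesssim1.
$$

Also $\|\mathcal E\|\le\rho\|\partial_\theta V\|/K$, because $\mathcal E$ consists of the harmonics of $\psi(V)$ above $K$.

Next, $G=\partial_\theta^{-1}(V-V_*)$ satisfies

$$
\partial_r\|G\|^2\le-\|V-V_*\|^2/\rho+\|G\|\,\|\partial_\theta\psi(V_*)\|.
$$

Hence $\|G\|\lesssim r$ and $\int_0^r\|V-V_*\|^2\lesssim r^2$. Uniformly in $K$, this gives

$$
\int_0^r\langle\psi(V)\rangle=r\langle\psi(V_*)\rangle+O(r^{3/2}).
$$

Choose $r_*,e_*>0$, independent of $K$, so that this integral has modulus at least $4e_*$ at $r=r_*$. Then the integral of $\langle\psi(V)\rangle$ over one of $[0,\infty)$ and $[r_*,\infty)$ has modulus at least $2e_*$. Shift the origin accordingly, take $K$ large, and cut $V$ off smoothly at a sufficiently large $r$. This proves (17).

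*Stage 2: a small input with a large offset.* Let $\nu$ be small. Begin the chain with a grating for $\nu,\dots,K\nu$. Stop it at a link $n$ where $\tau:=e^{-\lambda n}\asymp M\sqrt\nu$, with $M$ a large constant. Follow it by unit masses covering the support of the wave constructed next. Later masses may be arbitrary in $[1-\kappa,1+\kappa]$.

Let $H=\partial_\theta^{-3}V$ and $r_i=\nu^2(i-n-1)$. For $i>n$ define

$$
Q_i(t)=\nu^{-3}H\big(r_i,\nu(t-i)\big),\qquad y_i=Q_i-Q_{i+1}.
$$

This motion has link forces $\ddot Q_i=\nu^{-1}\partial_\theta^2H$. For $i\ge n+2$, Taylor expansion gives

$$
d_i^y=\nu^{-1}\partial_\theta^2H-2\partial_r\partial_\theta H+O(\nu),\qquad v_i^y=V+O(\nu),
$$

with constants depending on $V$. Add constants to the $y_i$ so that these $d_i^y$ are shifted by $-\langle\psi(V(r_i))\rangle$. The residual $R_i=d_i^y+\psi(v_i^y)-\ddot Q_i$ is then $\mathcal E+O(\nu)$, and it vanishes beyond $O(\nu^{-2})$ links. As $\nu\to0$,

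$$
|\langle y_N\rangle|\ge(e_*-o(1))\nu^{-2}.
$$

Continue $y$ backwards through links $i\le n+1$ by the undamped equations

$$
y_{i-1}=y_i+\ddot Q_i,\qquad Q_{i-1}=Q_i+m_{i-1}y_{i-1},
$$

and let $b=y_0$. Each harmonic has state $O(1/\nu)$ at $n$. On these links the residual is $\psi(v_i^y)$, so Lemma 3 gives

$$
\sum_{i\le n+1}\|R_i\|^2\lesssim\tau^{-2}\nu^{-1}\asymp M^{-2}\nu^{-2}.
$$

Fix $M$ so that this sum is at most $\varepsilon^2\nu^{-2}$.

The determinant formed by the states of two solutions of (14) is constant along the chain. Pair each harmonic of $y$ with the solution starting from $(0,1)$, whose state at $n$ has size $\asymp\tau$. This shows that each harmonic of $b$ has amplitude $O(\tau\nu^{-2})$. Therefore

$$
\sup|b|\lesssim\nu^{-3/2},\qquad \|b\|_*\lesssim\nu^{-1},\qquad \langle b\rangle=0. \tag{18}
$$

Apply Lemma 1 to the difference between $z(\cdot\,;1)$ and $y$. Here $w_0=0$. Since $\nu^2n\to0$, (17) gives $B\le2\varepsilon/\nu$ for small $\nu$. Hence

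$$
|\mu(1)-\langle y_N\rangle|\le C(\rho)\,\varepsilon\nu^{-2}.
$$

We fix $\varepsilon$ at the outset so that $C(\rho)\varepsilon\le e_*/4$. Then $|\mu(1)|\ge e_*\nu^{-2}/2$. Moreover $\mu(0)=0$, and by Lemma 1 and (18), $\mu$ has Lipschitz constant $O(\nu^{-2})$.

*Stage 3: driving a resonance with the offset.* Choose a smooth periodic $A_0$ with values in $[0,1]$ that equals the indicator of a half period outside a small fixed set. If this set is small enough, the first Fourier coefficient of $\mu(A_0)$ has modulus at least $|\mu(1)|/4$.

Let $\Omega=C_1\log N/N$. Let $\nu$ be a multiple of $\Omega$ with $L\le\nu^2/\Omega\le4L$, where $L$ is a large constant. The construction of Stage 2 then fits within the first $1/\Omega$ links. Complete the chain with a closed resonator at $\Omega$.

Now take $x$, $y$ and $w$ as in Lemma 2. Convolution with $g$ multiplies the coefficient at $\Omega$ by $1+O(L^{-2})$. So, with constants independent of $L$,

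$$
|\hat w_0|\gtrsim\nu^{-2},\qquad \|\dot w_0\|\lesssim\Omega\nu^{-2},\qquad \mathcal R\lesssim\Omega\nu^{-3}\le L^{-1/2}\sqrt\Omega\,\nu^{-2}.
$$

Thus (15) holds for large $L$ and $N$. Lemma 4 and Cauchy–Schwarz give $\|\xi_1\|\gtrsim\nu^{-2}$. Both $\|d_1^y\|$ and $\|x_0\|_{H^1}$ are $O(\nu^{-3/2})$. By (12),

$$
\Gamma_0(N)\gtrsim\nu^{-1/2}\asymp(N/\log N)^{1/4}.
$$

*Stage 4: a cascade.* Replacing $\psi(v)$ by $\psi(sv)/s$, with $s>0$, rescales all displacements and leaves $\Gamma_\alpha$ unchanged. Let $s\to0$ or $s\to\infty$, according to the hypothesis of part 3. Solutions converge on bounded time intervals by Gronwall's inequality. By Fatou's lemma and (3), it suffices to treat the limit

$$
\psi(v)=c_0v+c_1|v|,\qquad 0<|c_1|<c_0.
$$

Changing the sign of $x$ if necessary, take $c_1>0$.

For $A\ge0$ we now have $z(t;A)=Az(t;1)$. Since the link forces have zero mean, the offset produced by an input $b$ is

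$$
\langle z_N\rangle=\langle b\rangle+c_1\sum_i\langle|v_i^z|\rangle. \tag{19}
$$

Fix $n\in\mathbb N$. Choose frequencies that are powers of two and satisfy

$$
\Omega_{k+1}=\Omega_k^2/L_k\quad(1\le k\le n),\qquad C_1\frac{\log N}N\le\Omega_{n+1}\lesssim\frac{\log N}N.
$$

The constants $L_k\ge4$ are powers of two, chosen below independently of $N$. Give the chain open resonators at $\Omega_1,\dots,\Omega_n$ and a closed resonator at $\Omega_{n+1}$. These fit one after another because $3\Omega_k^{-2}\le1/\Omega_{k+1}$.

Set $b_1=1+\cos\Omega_1t$. Obtain $b_{k+1}$ from $b_k$ by Lemma 2, with $\nu=\Omega_k$, $\Omega=\Omega_{k+1}$ and $A_0=1+\cos$. For large $L_k$,

$$
b_{k+1}=(1+q_k\cos\Omega_{k+1}t)\,b_k,\qquad \tfrac12\le q_k\le1.
$$

Hence $\langle b_k\rangle=1$, $\|b_k\|_{H^1}\lesssim2^k$ and $\|b_k\|_*\lesssim2^k\sqrt{\Omega_1}$.

Let $\mu_k$ be the offset produced by $b_k$. We show by induction that, for large $N$,

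$$
\mu_k\ge\gamma_k\sqrt{\Omega_1}/\Omega_k,\qquad 1\le k\le n, \tag{20}
$$

where $\gamma_k>0$ does not depend on $N$ or on $L_k,\dots,L_n$. For $k=1$, apply Lemma 4 to the solution itself, with $R_i=0$, and use (19).

Assume (20) for $k$. In Lemma 2 we have $w_0=\mu_k(1+q_k\cos\Omega_{k+1}t)$, and

$$
\mathcal R\lesssim\frac{2^k\sqrt{\Omega_1}}{L_k},\qquad \sqrt{\Omega_{k+1}}\,|\hat w_0|\ge\frac{\gamma_k\sqrt{\Omega_1}}{4\sqrt{L_k}}.
$$

Choose $L_k$ large enough that (15) holds for all large $N$.

In the present case $d_i^y=(1+q_k\cos\Omega_{k+1}t)\,d_i^z$, where $z$ is the response to $b_k$. Also $\langle|d_i^z|\rangle\lesssim\langle|v_i^z|\rangle/\Omega_k$. By (19), $\sum\langle|v_i^y|\rangle\lesssim\mu_k$. If $k<n$, Lemma 4 and (19) therefore give

$$
\mu_{k+1}\ge c_1\sum_i\big(\langle|\dot\xi_i|\rangle-\langle|v_i^y|\rangle\big)\gtrsim\frac{\mu_k}{\sqrt{\Omega_{k+1}}}\ge\frac{\gamma_k}{\sqrt{L_k}}\frac{\sqrt{\Omega_1}}{\Omega_{k+1}}.
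$$

This proves (20).

At the final step $k=n$, the first claim of Lemma 4 gives $|\hat\xi_1|\gtrsim\mu_n$, because $w_0$ is sinusoidal. Lemma 2 gives $\|d_1^y\|\lesssim\sqrt{\Omega_1/\Omega_n}=o(\mu_n)$. So the response to $b_{n+1}$ has $|\hat d_1|\gtrsim\mu_n$. Since $\Omega_{n+1}\asymp\Omega_n^2\asymp\Omega_1^{2^n}$, (12) yields

$$
\Gamma_\alpha(N)\gtrsim\Omega_{n+1}^\alpha\,\mu_n\gtrsim(N/\log N)^{1/2-\alpha-2^{-n-1}}.
$$

As $n$ is arbitrary, part 3 follows. ∎

## III. Discussion

### A. What does Theorem 1 guarantee for a platoon?

In a platoon, $x_0$ is the leader's deviation from a constant velocity trajectory and $d_i$ is a spacing error. The functions $\varphi_i$ and $\psi_i$ form a bidirectional control law. Theorem 1 gives a safety guarantee that needs no fractional norms to state.

**Corollary 1.** *Under (A), for every $N$ and every disturbance,*

$$
\sup_t\sum_{i=1}^Nd_i(t)^2\le C(\rho)\,\|\dot x_0\|\big(\|x_0\|+\|\dot x_0\|\big).
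$$

*Proof.* Combine (4) with $|x_0|_{1/2}^2\le\|x_0\|\|\dot x_0\|$. ∎

Given a bound on $\|x_0\|_{H^1}$, one nominal spacing therefore prevents collisions in platoons of every length that start in formation. The vehicles may differ, and the manoeuvre need not be small.

For example, take $\varphi(d)=d$ and $\psi(v)=2v+\delta|v|$, with $|\delta|<2$. With unit masses and $\delta=0$ this is the case $a=1$ of [1, Theorem 1], for which the $\mathcal H_\infty$ norm from $x_0$ to $d_1$ is at most one for all $N$. A mass tolerance alone leaves this norm bounded. If also $\delta\ne0$, the worst case $\mathcal L_2$ gain becomes $N^{1/2-o(1)}$, while (2) and Corollary 1 remain valid.

### B. How far do the lower bounds reach?

Part 3 of Theorem 2 shows that the exponent in (5) is sharp for every $\alpha<1/2$. Half a derivative is thus the smallest order of low frequency weighting on the output that gives a scale free bound over the class (A).

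The lower bounds are worst case statements. The masses are tuned within their tolerance, and no claim is made about identical or random masses. In part 2 the amplitude of the disturbance grows with $N$. When the slopes differ at zero, the scaling in Stage 4 shows that arbitrarily small disturbances suffice.

Two questions are left open. For nonlinear dampers not covered by part 3, we have only placed the growth between $(N/\log N)^{1/4}$ and $N^{1/2}$. We have also not decided whether every nonlinear *spring* destroys the $\mathcal L_2$ bound, since the comparison equation (9) requires linear springs.

## IV. Conclusion

Chains of bounded masses with slope-bounded nonlinear springs and dampers obey a global scale free bound in a half-derivative norm. With linear springs, identical dampers and a positive mass tolerance, a scale free $\mathcal L_2$ bound holds precisely when the damper is linear. An arbitrarily small difference between compression and rebound slopes produces the largest growth exponent that the class allows.
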